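# Learning from Running Sums: The Communication Complexity of Distributed Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with $n$ experts whose losses are sums of local losses held by $s$ servers. A coordinator seeks average regret $R$ over $T$ rounds while exchanging as few bits as possible with the servers. The best known protocols use $\widetilde O((n+s)/R^2)$ bits, and $\Omega(n/R^2)$ bits are known to be necessary when servers have little memory. We determine the complexity without this memory restriction. Against an oblivious adversary it is
$$\widetilde\Theta\big(n\min\{s,1/R^2\}+s/R\big)$$
for every $R$ between the centralized optimum, up to logarithmic factors, and a constant. With a constant number of servers, near-optimal regret thus costs $\widetilde\Theta(n+\sqrt T)$ bits, where the previous bound was $\widetilde O(nT)$. Our protocol queries running sums and maintains optimistic classes of experts. We also extend it to solve $n\times n$ zero-sum games to accuracy $\epsilon$ with $\widetilde O(n+1/\epsilon^2)$ evaluations of the expected payoff.

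## 1 Introduction

The data on which prediction rules are evaluated is often scattered over several machines. A system that chooses among many rules over time then faces a bottleneck. No machine knows the overall loss of any rule, and forwarding all losses at every round is expensive.

The *distributed experts problem* (Kanade et al., 2012; Jia et al., 2024) asks for the optimal trade-off between regret and communication in this situation. Existing protocols transmit a random sample of the losses, and pay about $1/R^2$ bits per expert for average regret $R$. Jia et al. (2024) proved this price unavoidable, even against an oblivious adversary, provided that servers remember little about earlier rounds. The unconditional question has remained open.

In this work, we settle it with an idea from collaborative mean estimation. In the algorithm of Asadi et al. (2022), a queried agent returns its *running average*, so one answer makes up for all the rounds in which it was ignored. Each agent keeps old answers together with confidence intervals, and restricts its queries to an *optimistic class* of peers that these intervals have not ruled out. As a result, the number of agents is added to the statistical cost of identifying a class, instead of multiplying it.

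We show that the same additive behavior holds for adversarial experts: $\widetilde O(n+1/R)$ linear queries to the running sum of the losses are enough. The obstacle is that adversarial running sums never settle. All experts may stay close to the leader while fluctuating so much that their intervals are expensive to maintain. Our main observation is that *a class which is expensive to monitor can be beaten*. The cost of sketching its running sums is governed by a multi-scale quadratic variation. A simple trend-following rule earns a profit proportional to the same quantity. Once a class has used up its query budget, this rule is far ahead of all its members, who can from then on be monitored with intervals twice as wide. This happens only logarithmically often to each expert.

Section 2 reviews earlier work and Section 3 defines the problem. We describe the algorithm in Section 4 and analyze it in Section 5. Section 6 gives the matching lower bound, Section 7 treats zero-sum games, and Section 8 lists remaining questions.

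## 2 Related Work

Kanade et al. (2012) studied distributed experts when each loss vector arrives at a single site. For a predicting coordinator and an oblivious adversary, they showed that a natural family of algorithms based on cumulative losses needs communication nearly linear in $T$ to reach regret $O(\sqrt T)$. They read this as evidence that cumulative losses do not help. Jia et al. (2024) introduced the model we use and gave a protocol with $\widetilde O(n/R^2+sT)$ bits, which also tolerates adaptive adversaries. Their $\Omega(n/R^2)$ lower bound assumes server memory $O(n/(sTR^2)+1)$. They also prove an $\Omega(sT)$ bound when the coordinator must learn whether each loss it incurs is zero, which we do not require. Woodruff and Zhou (2026) treat $\ell_p$ aggregation and obtain $\widetilde O((n+s)/R^2)$ bits for sums.

Paying for missing information with negative regret has precedents. Kanade et al. (2012) use gains on oscillating blocks to offset stale decisions between two experts. Peng and Zhang (2023) and Peng and Rubinstein (2023) evict dominated experts to save memory. Our contribution is to match such gains to the cost of sketching, which makes the number of queries per expert polylogarithmic over the whole horizon.

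We borrow several tools. The sketches are those of Alon et al. (1999) and Charikar et al. (2002). Carmon et al. (2024) combine multi-scale sketches with rejection sampling from a softmax, in an optimization setting where the movement is bounded in advance. Our lazy sampler is a version of the shrinking dartboard of Geulen et al. (2010). Dyadic lifetimes are standard in adaptive regret (Daniely et al., 2015), and competing with switching sequences goes back to Herbster and Warmuth (1998). The dependence on $n$ in our lower bound comes from a hide-and-seek argument (Shamir, 2014; Braverman et al., 2016).

## 3 Problem Setting

There are $n\ge2$ experts, $s\ge 2$ servers and $T$ rounds. At round $t$, the coordinator picks an expert $I_t\in[n]$. Each server $a$ then receives a nonnegative vector $\ell_{t,a}$, with $\ell_t=\sum_a\ell_{t,a}\in[0,1]^n$. The whole sequence is fixed in advance. We write $L_t=\sum_{\tau\le t}\ell_\tau$ for the running sum.

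We use the message-passing model of Jia et al. (2024), with no memory bound. Between rounds, the coordinator may open private conversations with servers of its choice. A conversation costs at least one bit, and messages are self-delimiting. The coordinator has no other information on the losses.

**Definition 1 (Communication complexity).** A protocol has *average regret* $R$ if, on every loss sequence,
$$\mathbb E\sum_{t\le T}\ell_t(I_t)-\min_iL_T(i)\le RT .$$
We denote by $\mathrm{CC}(n,s,T,R)$ the infimum, over such protocols, of the worst-case expected number of bits exchanged.

Our protocols need only private coins, while our lower bound allows public coins. The main algorithm accesses the losses through a single primitive.

**Definition 2 (Running-sum query).** A *query* specifies $u\in\{-1,0,1\}^n$ and an elapsed time $\tau$, and returns $\langle u,L_\tau\rangle$.

Let $\lambda=\lceil\log_2(4nT)\rceil$. A tilde hides factors polylogarithmic in $nsT$. For nonempty $G\subseteq[n]$, we write $\mathrm{av}_G$, $\mathrm{Var}_G$ and $\mathrm{Cov}_G$ for the mean, variance and covariance under the uniform distribution on $G$. We also write $\mathrm{osc}_G(v)=\max_Gv-\min_Gv$.

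## 4 Proposed Approach

We first explain how classes and their confidence intervals are represented, and then give the algorithm.

### 4.1 Main Concepts

Assume for now that $T=MB$ with $M=2^h\le B$. Then $T\le B^2$ and $h+1\le\lambda$. Time is cut into $M$ *windows* of $B$ rounds, and *checkpoint* $c$ follows round $cB$. For $c\ge1$, let $2^{\nu(c)}$ be the largest power of two dividing $c$, and let $c^-=c-2^{\nu(c)}$. Set $\nu(0)=h$.

Confidence intervals come from a standard sketch, which is cheap when the experts have moved together.

**Lemma 1 (Sketch).** *Let $G\subseteq[n]$ be nonempty, $v=L_t-L_{t'}$, $\alpha>0$ and $\delta\in(0,1)$. There is a randomized procedure returning $\hat V$ and $\hat v$ such that, with probability at least $1-\delta$,*
$$\mathrm{Var}_G(v)\le\hat V\le2\,\mathrm{Var}_G(v)\qquad\text{and}\qquad\max_{i\in G}|\hat v(i)-v(i)|\le\alpha. \tag{1}$$
*It makes $O\big(\log(n/\delta)\,(1+|G|\min\{1,\hat V/\alpha^2\})\big)$ queries.*

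At all times, the experts are partitioned into *classes*. Class $(j,b)$ has *level* $j\in\{0,\dots,h\}$ and is born at checkpoint $b$. It gains no member afterwards, and expires at checkpoint $b+2^{\nu(b)}$ unless it ends earlier. Its *radius* $D$ and *width* $\omega$ are
$$D=2^jB,\qquad \omega=(K+5)D,\qquad\text{where }K=2\lambda^2 .$$

When a class is fixed, $G_t$ is its set of members during round $t$, and $x_t=L_t-L_{bB}$ is the loss since its birth. The class stores estimates $\hat x_c$ of $x_{cB}$, intended to have error at most $D$, and a counter $Q$. Initially $\hat x_b=0$ and $Q=0$. The next definition adapts the one of Asadi et al. (2022), with the leader as reference point.

**Definition 3 (Optimistic distance).** At checkpoint $c$, the *optimistic distance* of a member $i$ to the leader of its class is
$$d_c(i)=\hat x_c(i)-\min_{G_{cB}}\hat x_c-2D .$$

### 4.2 Algorithm

We call the algorithm RSE, for Running-Sum Experts. All experts start in class $(0,0)$. To *demote* an expert from level $j$ at checkpoint $c$ is to move it to the new class $(j+1,c)$.

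> **Algorithm 1 (class maintenance in RSE).** At each checkpoint $c=1,\dots,M-1$, for each nonempty class $(j,b)$ with $b<c$:
>
> 1. **Renew.** If $c=b+2^{\nu(b)}$, move all members to class $(j,c)$ and skip the remaining steps.
> 2. **Query.** Run Lemma 1 with fresh coins on $G_{cB}$ and $v=L_{cB}-L_{c^-B}$, with $\alpha=D/\lambda$ and $\delta=1/(\lambda^2MT)$. Set $\hat x_c=\hat x_{c^-}+\hat v$ and add $\hat V$ to $Q$.
> 3. **Update.** If $Q>34\lambda^2\omega^2$, declare the class *exhausted* and demote all its members. Otherwise, demote the members with $d_c(i)>KD$.

At each round, every class proposes two distributions on its members.

**Exponential weighting.** The first follows the leaders of the class:
$$p_t(i)\propto\exp(-x_{t-1}(i)/D),\qquad i\in G_t .$$

**Trend weighting.** The second favors members that have done well recently, at all time scales. Let $t^{(k)}$ be the largest multiple of $2^kB$ strictly smaller than $t$, and set
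$$z_t=\sum_{0\le k<\nu(b)}\big(L_{t-1}-L_{t^{(k)}}\big),\qquad q_t(i)=\frac1{|G_t|}\Big(1-\frac{z_t(i)-\mathrm{av}_{G_t}(z_t)}{4\lambda\omega}\Big).$$

**Aggregation.** Classes with the same $j$ and $\nu(b)$ have disjoint lifetimes. The distributions therefore fit in at most $2\lambda^2$ *slots*, indexed by $j$, $\nu(b)$ and the weighting. At each round, each slot recommends an expert distributed according to its current distribution. An unoccupied slot recommends expert 1.

A *schedule* assigns a slot to each window and has at most $\lambda^2$ constant pieces. Its loss is that of the experts recommended by its slots. RSE runs exponential weights with rate $1/B$ over all schedules, and plays the recommendation of the selected one. Recommendations and schedules are drawn with the sampler of Lemma 6 below, using independent coins. These draws have no effect on the classes.

### 4.3 Baselines

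Two simpler strategies help to situate our bounds.

**Subsampling.** Servers forward a random sample of the losses, as in earlier work. This costs $\widetilde O((n+s)/R^2)$ bits.

**Full refresh.** The coordinator reads all $n$ running sums at each of $\widetilde O(1/R)$ checkpoints and uses Lemma 6 in between. This costs $\widetilde O(sn/R)$ bits, so the number of experts still multiplies $1/R$.

## 5 Theoretical Analysis

This section states the steps of the analysis and the resulting upper bounds. Their proofs are deferred to the appendix.

Lemmas 2 to 5 are deterministic statements about any run in which every sketch satisfies (1). In Lemmas 2 to 4, we fix a class $(j,b)$ and a round $t$ of its life.

**Lemma 2 (Class membership).**
1. *Every computed estimate satisfies $|\hat x_c(i)-x_{cB}(i)|\le D$.*
2. *If $d_c(i)>KD$, then $x_{cB}(i)>\min_{G_{cB}}x_{cB}+KD$.*
3. *For $bB\le\tau\le t$, we have $\mathrm{osc}_{G_t}(x_\tau)\le\omega$. Consequently, $q_t$ is a distribution and $|G_t|\,q_t(i)\in[\frac12,\frac32]$.*
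4. *No expert is demoted from level $h$.*

Exponential weighting stays close to the best member of the class. It is thus well ahead of any member demoted for its distance.

**Lemma 3 (Exponential weighting).** $\ \sum_{\tau=bB+1}^t\langle p_\tau,\ell_\tau\rangle\le\min_{G_t}x_t+\lambda D$.

The central step covers the other cause of demotion.

**Lemma 4 (Exhausted classes are beaten).** *If the class is declared exhausted right after round $t$, then*
$$\sum_{\tau=bB+1}^t\langle q_\tau,\ell_\tau\rangle\le\min_{G_t}x_t-KD .$$

In both cases, the advantage gained over a demoted expert pays for the coarser monitoring at the next level. Only the error of level 0 remains.

**Lemma 5 (Good schedules).** *For each expert $i$ there is a schedule, determined by the history of the classes, whose slot distributions $\pi_t$ satisfy*
$$\sum_{t\le T}\langle\pi_t,\ell_t\rangle\le L_T(i)+\lambda^2B .$$

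These lemmas concern distributions defined from the *exact* running sums, which the coordinator does not know. Its estimates nevertheless allow it to sample from them exactly.

**Lemma 6 (Lazy sampling).** *Let $w_t$, for $t$ in one window, be positive weights on a finite set that do not depend on the coins of the sampler. Assume that:*

- *(a) before round $t$, any single $w_\tau(i)$ with $\tau\le t$ can be computed with $\kappa$ queries;*
- *(b) weights $\tilde w$ with $|\ln(w_t(i)/\tilde w(i))|\le2$ for all $t,i$ are known at the start of the window;*
- *(c) $|\ln(w_{t+1}(i)/w_t(i))|\le1/B$ within the window.*

*Then one can output, at each round $t$, an element with law proportional to $w_t$. Over the whole window, this takes at most three draws and $O(\kappa)$ queries in expectation.*

**Theorem 1 (RSE query complexity).** *On every loss sequence, RSE has expected total regret $O(\lambda^3B)$ and makes $O(\lambda^{11}n+\lambda^3M)$ queries in expectation.*

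Here RSE includes a cutoff for the rare event that a sketch fails, described in Appendix C. A query is answered by adding one number from each server, which gives the next result for $s\le1/R^2$. For larger $s$, we obtain the confidence intervals by subsampling instead.

**Theorem 2 (Communication upper bound).** *There is an absolute constant $C$ such that, for $C\lambda^3/\sqrt T\le R\le1$,*
$$\mathrm{CC}(n,s,T,R)=\widetilde O\big(n\min\{s,1/R^2\}+s/R\big).$$

Up to logarithmic factors, this bound is never worse than $(n+s)/R^2$. At the smallest admissible regret, it is at most $\widetilde O(s(n+\sqrt T))$, to be compared with $\widetilde O((n+s)T)$. With two servers and $n=\sqrt T$, for example, the cost drops from about $n^3$ bits to about $n$. The entire learning process is then about as cheap as transmitting a single loss vector.

**Remark 1 (Server memory).** A server only needs its local running sum at the last two rounds and at the last two multiples of $2^kB$ for each $k$, together with the class of each expert. This takes $\widetilde O(n)$ bits. The $\Omega(n/R^2)$ bound of Jia et al. (2024) therefore fails once servers have this much memory.

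## 6 Lower Bound

Both terms of Theorem 2 are needed, whatever the memory of the servers.

**Theorem 3 (Communication lower bound).** *For $1/T\le R\le1/64$,*
$$\mathrm{CC}(n,s,T,R)=\Omega\big(n\min\{s/\log n,\,1/R^2\}+s/R\big).$$

**Corollary 1.** *For all $n,s\ge2$ and $C\lambda^3/\sqrt T\le R\le1/64$,*
$$\mathrm{CC}(n,s,T,R)=\widetilde\Theta\big(n\min\{s,1/R^2\}+s/R\big).$$

The first term is already forced by losses that never change. It is the cost of finding a good expert once. The second is already forced by two experts. It is the cost of checking on each server every $\Theta(RT)$ rounds. Corollary 1 says that the general problem is, up to logarithmic factors, no harder than these two special cases.

## 7 Extension to Zero-Sum Games

So far the losses were fixed in advance. Lemmas 2 to 5 do not use this assumption, so a variant of RSE that redraws at every round can play against a copy of itself.

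Let $A\in[0,1]^{n\times n}$. A *payoff query* returns the single number $x^\top Ay$ for mixed strategies $x,y$. A pair $(x,y)$ is an *$\epsilon$-equilibrium* if $\max_j(x^\top A)_j-\min_i(Ay)_i\le\epsilon$.

**Theorem 4 (Payoff query complexity).** *An $\epsilon$-equilibrium can be found with probability at least $2/3$ using $(n+1/\epsilon^2)\,\mathrm{polylog}(n/\epsilon)$ payoff queries. If the entries of $A$ are multiples of $2^{-r}$, answers with $r+O(\log(n/\epsilon))$ bits of precision suffice. Conversely, if answers have $r\ge1$ bits of precision, then $\Omega(n/r)$ queries are necessary, even for $\epsilon=1/8$ and entries in $\{0,\frac12,1\}$.*

For comparison, Grigoriadis and Khachiyan (1995) use $\widetilde O(n/\epsilon^2)$ queries, all to single entries. The $\widetilde O(\epsilon^{-2/3})$ matrix-vector products of Karmarkar et al. (2026) amount to $\widetilde O(n\epsilon^{-2/3})$ payoff queries. With logarithmic precision, Theorem 4 shows that the complexity is $\widetilde\Theta(n)$ throughout the range $n^{-1/2}\le\epsilon\le1/8$.

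## 8 Conclusion

We have determined, up to logarithmic factors, the communication complexity of distributed experts with summed losses and an oblivious adversary. Three questions remain.

**Logarithmic factors.** We did not optimize the powers of $\lambda$, which are too large for practical use. We do not know whether average regret exactly $O(\sqrt{\log n/T})$ is possible at the same cost.

**Server-initiated messages.** Theorem 2 remains valid if servers may speak unprompted, but our proof of the $s/R$ lower bound does not. The optimal dependence on $s$ may differ in that model.

**Other decision sets.** Trend weighting makes sense for general linear losses. It would be interesting to know for which decision sets the dimension and the horizon also contribute additively.

## Appendix A: Proof of Lemma 1

Two queries give $\mathrm{av}_G(v)$. After that, any signed sum of the coordinates of $y=(v(i)-\mathrm{av}_G(v))_{i\in G}$ costs two queries. Note that $\|y\|_2^2=|G|\,\mathrm{Var}_G(v)$.

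For 4-wise independent signs $\xi$, the variable $\langle\xi,y\rangle^2$ has mean $\|y\|_2^2$ and variance at most $2\|y\|_2^4$. A median of means of $O(\log(2/\delta))$ copies is within a factor $1\pm\frac13$ of $\|y\|_2^2$ with probability at least $1-\delta/2$. Multiplying it by $3/(2|G|)$ gives $\hat V$.

Let $m$ be the least power of two with $m\ge\max\{1,4|G|\hat V/\alpha^2\}$. If $m\ge|G|$, read all coordinates. Otherwise, draw fresh signs $\xi$ and a pairwise independent hash function $g:[n]\to[m]$, and query the signed sum of $y$ in each cell. The estimate $\xi_i\sum_{i'\in G:\,g(i')=g(i)}\xi_{i'}y(i')$ has mean $y(i)$. Its variance is at most $\|y\|_2^2/m$, which is at most $\alpha^2/4$ when $\hat V$ is correct.

By Chebyshev's inequality, this estimate is within $\alpha$ of $y(i)$ with probability at least $3/4$. The medians of $O(\log(n/\delta))$ repetitions are therefore all within $\alpha$ with probability at least $1-\delta/2$. Adding back $\mathrm{av}_G(v)$ gives $\hat v$. ∎

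## Appendix B: Proofs of Lemmas 2 to 5

**Proof of Lemma 2.** Let $b<c<b+2^{\nu(b)}$. Then $\nu(c)<\nu(b)$. The map $c\mapsto c^-$ clears the lowest nonzero bit, so it leads from $c$ to $b$ in at most $h$ steps. A current member belonged to the class at each of these checkpoints. Its estimate thus accumulates at most $h$ errors of size $D/\lambda$, which proves item 1. Item 2 follows from item 1 and Definition 3.

Item 3 is trivial for $\tau=bB$. Otherwise, let $cB<\tau\le(c+1)B$. If $c=b$, then $x_{cB}=0$. If $c>b$, all members of $G_t$ passed the test at checkpoint $c$. Hence $\mathrm{osc}_{G_t}(\hat x_c)\le(K+2)D$, and so $\mathrm{osc}_{G_t}(x_{cB})\le(K+4)D$. The remaining rounds add at most $B\le D$, which gives the bound $\omega$.

For $k<\nu(b)$ we have $t^{(k)}\ge bB$. Each of the at most $h$ terms of $z_t$ therefore has oscillation at most $2\omega$ on $G_t$. This gives $|z_t(i)-\mathrm{av}_{G_t}(z_t)|\le2\lambda\omega$ and the claim on $q_t$.

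At level $h$ we have $D=T$, so the conclusion of item 2 is impossible. Moreover, at most $M/2^k$ checkpoints have $\nu(c)=k$, and each adds at most $(2^kB)^2/2$ to $Q$. Summing over $k<h$ gives $Q\le T^2/2$, so the class is never exhausted. This proves item 4. ∎

**Proof of Lemma 3.** Let $W_\tau=\sum_{i\in G_\tau}e^{-x_\tau(i)/D}$ for $\tau>bB$, and let $W_{bB}=|G_{bB+1}|$. The sets $G_\tau$ are nonincreasing, so Hoeffding's lemma gives
$$W_\tau\le W_{\tau-1}\exp\Big(-\frac{\langle p_\tau,\ell_\tau\rangle}D+\frac1{8D^2}\Big).$$
Since $W_t\ge\exp(-\min_{G_t}x_t/D)$, we obtain
$$\sum_{\tau=bB+1}^t\langle p_\tau,\ell_\tau\rangle\le\min_{G_t}x_t+D\ln n+\frac T{8D}. \tag{2}$$
We conclude using $T\le D^2$ and $1+\ln n\le\lambda$. ∎

**Proof of Lemma 4.** All sums over $\tau$ start at $bB+1$. For $\tau<t$, let $f_\tau=1-|G_{\tau+1}|/|G_\tau|$ be the fraction of members removed after round $\tau$. Since $f_\tau\le\ln(|G_\tau|/|G_{\tau+1}|)$, we have $\sum_{\tau<t}f_\tau\le\ln n$. By the definition of $q_\tau$,
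$$\langle q_\tau,\ell_\tau\rangle=\mathrm{av}_{G_\tau}(\ell_\tau)-\frac{\mathrm{Cov}_{G_\tau}(z_\tau,\ell_\tau)}{4\lambda\omega}. \tag{3}$$

*The averages.* By item 3 of Lemma 2, $\mathrm{av}_{G_\tau}(x_\tau)-\mathrm{av}_{G_{\tau+1}}(x_\tau)\le f_\tau\omega$. Therefore
$$\begin{aligned}\sum_{\tau\le t}\mathrm{av}_{G_\tau}(\ell_\tau)&=\mathrm{av}_{G_t}(x_t)+\sum_{\tau<t}\big(\mathrm{av}_{G_\tau}(x_\tau)-\mathrm{av}_{G_{\tau+1}}(x_\tau)\big)\\&\le\min_{G_t}x_t+\omega+\omega\ln n\ \le\ \min_{G_t}x_t+\lambda\omega .\end{aligned} \tag{4}$$

*The covariances.* Fix $k<\nu(b)$. Let $v_\tau=L_{\tau-1}-L_{\tau^{(k)}}$ and $y_\tau=v_\tau+\ell_\tau$. Then
$$2\,\mathrm{Cov}_{G_\tau}(v_\tau,\ell_\tau)=\mathrm{Var}_{G_\tau}(y_\tau)-\mathrm{Var}_{G_\tau}(v_\tau)-\mathrm{Var}_{G_\tau}(\ell_\tau).$$
We have $v_{bB+1}=0$, and $v_{\tau+1}=0$ whenever $2^kB$ divides $\tau$. For any other $\tau<t$, we have $v_{\tau+1}=y_\tau$.

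In the latter case, the law of total variance gives $\mathrm{Var}_{G_\tau}(y_\tau)\ge(1-f_\tau)\mathrm{Var}_{G_{\tau+1}}(y_\tau)$. Also $\mathrm{Var}_{G_{\tau+1}}(y_\tau)\le\omega^2$, because $y_\tau$ has oscillation at most $2\omega$ on $G_{\tau+1}$. Hence
$$\mathrm{Var}_{G_\tau}(y_\tau)-\mathrm{Var}_{G_{\tau+1}}(v_{\tau+1})\ge-f_\tau\omega^2 .$$
Telescoping and using $\mathrm{Var}_{G_\tau}(\ell_\tau)\le1/4$, we get
$$2\sum_{\tau\le t}\mathrm{Cov}_{G_\tau}(v_\tau,\ell_\tau)\ge\sum_{\tau\le t,\ 2^kB\mid\tau}\mathrm{Var}_{G_\tau}\big(L_\tau-L_{\tau-2^kB}\big)-\omega^2\ln n-\frac T4 .$$
Here $\omega^2\ln n+T/4\le\lambda\omega^2$.

Now sum over $k<\nu(b)$. The variance estimated at checkpoint $c$ appears on the right-hand side, for $k=\nu(c)$ and $\tau=cB$. By (1), these variances add up to at least $Q/2>17\lambda^2\omega^2$. Thus
$$2\sum_{\tau\le t}\mathrm{Cov}_{G_\tau}(z_\tau,\ell_\tau)\ge16\lambda^2\omega^2 .$$
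By (3) and (4), the loss of trend weighting is at most $\min_{G_t}x_t+\lambda\omega-2\lambda\omega$. Since $\lambda\omega\ge KD$, the lemma follows. ∎

**Proof of Lemma 5.** Cut the horizon into the *stays* of expert $i$ in successive classes. Each stay begins at the birth of its class. A renewal strictly increases $\nu(b)$, so there are at most $h+1\le\lambda$ stays per level and at most $\lambda^2$ in total.

During a stay that ends by exhaustion, the schedule uses the trend weighting of the class. During any other stay, it uses the exponential weighting.

Consider the loss of these distributions minus that of $i$, over a stay at level $j$. By Lemmas 3 and 4, this difference is at most $\lambda2^jB$. If the stay ends with a demotion, it is at most $(\lambda-K)2^jB$. This follows from Lemma 4 in case of exhaustion, and from Lemma 3 and item 2 of Lemma 2 otherwise.

Let $J$ be the final level of $i$. There is exactly one demotion from each level $j<J$. Since $K=2\lambda^2$, the total difference is at most
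$$\lambda^2B\sum_{j\le J}2^j-2\lambda^2B\sum_{j<J}2^j=\lambda^2B .\qquad∎$$

## Appendix C: Proof of Theorem 1

**Proof of Lemma 6.** Let $\pi_t\propto w_t$. To *draw* from $\pi_t$, propose $i$ with probability proportional to $\tilde w(i)$, accept it with probability $w_t(i)/(e^2\tilde w(i))\in[e^{-4},1]$, and repeat until acceptance. This is exact and takes $O(\kappa)$ queries in expectation.

Draw $Z_t$ in this way at the first round of the window. Set $\theta=1-e^{-2/B}\le2/B$ and
$$\rho_t(i)=e^{-1/B}w_{t+1}(i)/w_t(i)\in[1-\theta,1].$$
Between rounds $t$ and $t+1$, compute $\rho_t(Z_t)$ with probability $\theta$. If it was computed, draw $Z_{t+1}$ from $\pi_{t+1}$ with probability $(1-\rho_t(Z_t))/\theta$. In all other cases, keep $Z_{t+1}=Z_t$.

Suppose that $Z_t\sim\pi_t$. The probability that $Z_t=i$ and no draw occurs is $\pi_t(i)\rho_t(i)$, which is proportional to $\pi_{t+1}(i)$. The remaining mass is redrawn from $\pi_{t+1}$, so $Z_{t+1}\sim\pi_{t+1}$. The expected number of computations of $\rho_t$ is at most $B\theta\le2$, and each triggers at most one draw. ∎

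**Proof of Theorem 1.** We first analyze an *ideal run*. In it, any sketch violating (1) is replaced, at no cost, by the exact pair $(\mathrm{Var}_G(v),v)$.

*Sampling.* Condition on the sketch coins. All classes and slot distributions are then deterministic. We check the assumptions of Lemma 6 in the window following checkpoint $c$.

- For exponential weighting, take $w_t=e^{-x_{t-1}/D}$ and $\tilde w=e^{-\hat x_c/D}$. The assumptions hold with $\kappa=2$, by item 1 of Lemma 2 and $B\le D$.
- For trend weighting, take $w_t=|G_t|q_t\in[\frac12,\frac32]$ and $\tilde w=1$, with $\kappa=O(\lambda)$. The set $G_t$ and the times $t^{(k)}$ are constant within a window. Each weight thus changes by at most $h/(4\lambda\omega)\le1/(4B)$ per round, which gives (c).

Now condition also on the coins of the slots, so that the losses of the schedules are deterministic. Record the cumulative loss of each slot at each of its draws and at each checkpoint, with $O(1)$ queries each time. All schedule weights are then known at checkpoints, where they serve as $\tilde w$. Any single weight is available in between with $O(1)$ queries. So Lemma 6 applies to the schedules as well.

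*Regret.* There are at most $(2\lambda^2M)^{\lambda^2}$ schedules. Apply (2) to them with $D=B$. The conditional expected loss of RSE exceeds the loss of any schedule by at most $O(\lambda^3B)$.

Take the schedule of Lemma 5 for the best expert. It does not depend on the coins of the slots, so its expected loss given the sketch coins is at most $\min_iL_T(i)+\lambda^2B$. The expected regret is therefore $O(\lambda^3B)$.

*Queries.* The samplers make $O(\lambda^3M)$ queries in expectation. There are at most $\lambda^2M$ sketches. Within a class, all values $\hat V$ except the last sum to at most $34\lambda^2\omega^2$. Hence
$$\sum\min\{1,\hat V/\alpha^2\}\le1+34\lambda^4(K+5)^2=O(\lambda^8).$$
Each expert has at most $\lambda^2$ stays, so the initial sizes of all classes sum to at most $\lambda^2n$. By Lemma 1, the ideal run makes at most $N=O(\lambda^{11}n+\lambda^3M)$ queries in expectation.

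*Cutoff.* The actual algorithm stops querying and plays expert 1 if it reaches $TN$ queries or meets an undefined instruction, such as a demotion from level $h$. Couple it with the ideal run. Some sketch fails with probability at most $1/T$. By Markov's inequality, the ideal run reaches $TN$ queries with probability at most $1/T$. Outside these two events the runs coincide, so their expected losses differ by at most 2. The actual run makes at most $N+TN/T=2N$ queries in expectation. ∎

## Appendix D: Proof of Theorem 2

Each server rounds its losses down to multiples of $1/(sT)$. This changes the total regret by at most 1. Given $M\le\sqrt T$, we set $B=\lceil T/M\rceil\in[M,2T/M]$ and pad the horizon to $MB$ rounds with zero losses. We describe two protocols and use the cheaper one.

*A protocol with $\widetilde O(sn+s/R)$ bits.* By Theorem 1, RSE has total regret at most $C_0\lambda^3B$, including rounding, for an absolute constant $C_0\ge1$. Let $M$ be the least power of two that is at least $2C_0\lambda^3/R$. If $C\ge4C_0$, then $M\le\sqrt T$, and the total regret is at most $RT$.

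The coordinator informs every server of each of the at most $\lambda^2n$ moves between classes. Every query vector is either a unit vector or the indicator of a class, possibly restricted to a hash cell and multiplied by 4-wise independent signs. It can therefore be described with $O(\lambda)$ bits. Each server returns its share of the answer with $O(\log(nsT))$ bits. The expected total is $\widetilde O(s(n+M))$.

*A protocol with $\widetilde O(n/R^2+s/R)$ bits.* Let $M=\lceil4\lambda/R\rceil$ and $\varphi=6\lambda M/B$. For $C$ large enough, $M\le\sqrt T$ and $\varphi\le1$.

We subsample as in Jia et al. (2024): at round $t$, server $a$ marks each expert $i$ independently with probability $\varphi\,\ell_{t,a}(i)$. The marks are stored, and collected only at checkpoints. There are at most $\varphi nMB=6\lambda nM^2$ marks in expectation, so collecting them costs $\widetilde O(nM^2+sM)$ bits.

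Let $\hat x_c(i)$ be the number of marks of $i$ up to checkpoint $c$, divided by $\varphi$. Bernstein's inequality gives
$$\mathbb P\big(|\hat x_c(i)-L_{cB}(i)|>B\big)\le2e^{-\varphi B/(3M)}=2e^{-2\lambda}.$$
All estimates are therefore within $B$ with probability at least $1-1/T$.

The coordinator plays exponential weights with rate $1/B$ on all experts, using Lemma 6 with $\tilde w=e^{-\hat x_c/B}$. This takes $O(M)$ queries, or $\widetilde O(sM)$ bits. Failed estimates are handled by the cutoff of Appendix C. By (2), the total regret is at most $\lambda B+O(1)\le RT/2+O(1)$, which is at most $RT$ for $C$ large enough. ∎

## Appendix E: Proof of Theorem 3

Fix a protocol with average regret $R$ and worst-case expected cost $\Gamma$.

**The term $s/R$.** Let $w=\lceil8RT\rceil\le9RT$. The horizon contains at least $1/(18R)$ disjoint intervals of $w$ rounds. Fix one of them and a server $a$. Let $E$ be the event, determined by the coins, that on the all-zero input server $a$ is not contacted after any round of this interval.

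For $e\in\{1,2\}$, consider the input where, during the interval, server $a$ gives loss 1 to every expert except $e$. All other losses are zero. On $E$, the coordinator makes the same choices during the interval on both inputs. Each choice has loss 1 on at least one of them, whereas the best expert has total loss 0. Hence $w\,\mathbb P(E)\le2RT$, so $\mathbb P(E)\le1/4$.

Summing over servers and intervals on the all-zero input gives $\Gamma\ge s/(24R)$.

**The term in $n$.** Let $\beta=\max\{16R,\sqrt{8\ln(16n)/s}\}$. We use losses $\ell$ that do not change with time. Let $I$ be the choice of the coordinator at a uniformly random round, so that $\mathbb E[\ell(I)-\min\ell]\le R$.

*Case $\beta\le1/4$.* Server $a$ holds signs $Y_{a,i}$ and has local losses $(1-Y_{a,i})/(2s)$. Under $P_0$, all signs are independent and uniform. Under $P_i$, they are independent, with mean $2\beta$ for expert $i$ and mean 0 for the others.

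By Hoeffding's inequality, all losses are within $\beta/4$ of their means except with probability $2ne^{-s\beta^2/8}\le1/8$. Under $P_i$, expert $i$ is then best by a margin of at least $\beta/2$. Hence $P_i(I\ne i)\le1/8+2R/\beta\le1/4$. Since $\sum_iP_0(I=i)=1$,
$$\frac1n\sum_i\big(P_i(I=i)-P_0(I=i)\big)\ge\frac34-\frac1n\ge\frac14 .$$
Let $\Pi$ consist of all coins, the random round and the transcript. It determines $I$. Pinsker's and Jensen's inequalities give
$$\sum_i\mathrm{KL}(P_0^\Pi\,\|\,P_i^\Pi)\ge n/8. \tag{5}$$

Given the coins, the inputs leading to a given transcript form a product set over the servers. Under $P_0$, the inputs of the servers are thus independent given $\Pi$. With $\mu_{a,i}=\mathbb E_0[Y_{a,i}\mid\Pi]$, it follows that
$$\frac{dP_i^\Pi}{dP_0^\Pi}=\mathbb E_0\Big[\prod_a(1+2\beta Y_{a,i})\,\Big|\,\Pi\Big]=\prod_a(1+2\beta\mu_{a,i}).$$
We have $\mathbb E_0\mu_{a,i}=0$, and $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$. Writing $\mathsf I$ for mutual information under $P_0$, in nats, we obtain
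$$\sum_i\mathrm{KL}(P_0^\Pi\,\|\,P_i^\Pi)\le4\beta^2\sum_{a,i}\mathbb E_0\mu_{a,i}^2\le8\beta^2\sum_{a,i}\mathsf I(Y_{a,i};\Pi)\le8\beta^2\,\mathsf I(Y;\Pi)\le8\beta^2\Gamma .$$

The second step is Pinsker's inequality, and the third uses the independence of the signs. For the last, the coordinator has no input, so the coins and earlier bits determine the time and recipient of each conversation. Given the coins, transcripts therefore form a prefix-free code, whose entropy is at most its expected length.

Together with (5), this yields $\Gamma\ge n/(64\beta^2)$, as required.

*Case $\beta>1/4$.* Since $R\le1/64$, we have $s<128\ln(16n)$, and it suffices to prove $\Gamma=\Omega(n)$. Deciding whether two subsets of $[n]$ intersect, with public coins and error at most $1/3$, requires $\Omega(n)$ bits (Kalyanasundaram and Schnitger, 1992).

Given indicator vectors $X$ and $X'$, let two servers have losses $(1-X_i)/2$ and $(1-X'_i)/2$, and let all other servers have loss zero. The two parties simulate the protocol and then exchange $X_I$ and $X'_I$. If the sets intersect, $I$ lies in the intersection with probability at least $1-2R$. Stopping the simulation after $10\Gamma$ bits adds at most $1/10$ to the error. Hence $10\Gamma+2=\Omega(n)$. Since $\Gamma\ge1$ by the first part, $\Gamma=\Omega(n)$. ∎

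## Appendix F: Proof of Theorem 4

**Upper bound.** Take $M=B=2^h$ and $T=4^h$. Modify RSE so that every slot and the schedule are drawn afresh at each round, by the rejection step in the proof of Lemma 6. This variant makes $O(\lambda^{11}n+\lambda^3T)$ queries in expectation.

Suppose that $\ell_t$ may depend on the past, but is conditionally independent of the draws of round $t$. Lemma 1 still applies, because its coins are drawn after its input is determined. Lemmas 2 to 5 hold on every path of the ideal run.

For each slot, the loss of its recommendation minus the loss of its distribution is a martingale difference in $[-1,1]$. By Azuma's inequality and a union bound, the largest absolute partial sum over all slots and times has expectation $O(\sqrt{\lambda T})$. A schedule has at most $\lambda^2$ pieces. By Lemma 5, the loss of the best schedule therefore exceeds $\min_iL_T(i)$ by at most $O(\lambda^3\sqrt T)$ in expectation.

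Inequality (2) for schedules holds on every path, and the schedule of round $t$ is drawn independently of the losses and recommendations of that round, given the past. With the cutoff of Appendix C, we conclude that
$$\mathbb E\Big[\sum_t\ell_t(I_t)-\min_iL_T(i)\Big]=O(\lambda^3\sqrt T).$$

Let both players run this variant with independent coins. The row player picks $I_t$ and has loss vector $Ae_{J_t}$. The column player picks $J_t$ and has loss vector $\mathbf 1-A^\top e_{I_t}$.

A query of the row player has the form $u^\top A\sum_{t\le\tau}e_{J_t}$. After splitting $u$ into its positive and negative parts and normalizing, it takes at most two payoff queries. The column player is treated in the same way. The normalizing factors are at most $nT$. If the entries of $A$ are multiples of $2^{-r}$, so are the unnormalized answers, and they can be recovered exactly from $r+O(\log(nT))$ bits of precision.

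For the empirical strategies $\bar x$ and $\bar y$, the nonnegative quantity $\max_j(\bar x^\top A)_j-\min_i(A\bar y)_i$ equals the sum of the two average regrets. Its expectation is at most $\epsilon/6$ for some $T=\epsilon^{-2}\,\mathrm{polylog}(n/\epsilon)$. Applying Markov's inequality to this quantity and to the number of queries proves the upper bound.

**Lower bound.** Given a set intersection instance $(X,X')$, let $A_{ij}=1-(X_i+X'_i)/2$. The two parties can answer a payoff query to within $2^{-r}$ by exchanging $O(r)$ bits.

If the sets intersect, the row strategy of a $\frac18$-equilibrium puts mass at least $3/4$ on the intersection. Running the algorithm, sampling an index from its output and checking that index then finds a common element with probability at least $1/2$. Two repetitions decide the instance with error at most $1/4$. Hence $\Omega(n/r)$ queries are necessary. ∎
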